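# On Learning versus Active Distinguishing for Computational Models Closed under Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Krause* and *Lucks* proved that an algorithm which distinguishes a Boolean concept class from random functions can be turned into a weak learning algorithm, provided that it asks no membership queries. We remove this proviso for all computational models closed under projections. If the $k$-variable projections of a class of $n$-ary functions can be distinguished with ratio $2^{O(k)}$, where $k\ge\log\log n$, then the class is weakly learnable from nonadaptive queries in time $n^{O(k^2)}$, under every product distribution. The distinguisher may be adaptive and need not tolerate errors, and the model need not compute parities or Nisan–Wigderson designs. We show that the exponent $k^2$ is optimal for $300\log^2n\le k\le n^{1/3}$. If the projections can even be compressed, the learner achieves small error. As applications, we learn $AC^0$ circuits with a top threshold gate of arbitrary weights to inverse quasipolynomial error, and we weakly learn weighted thresholds of symmetric gates, both in quasipolynomial time.

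**Keywords** Computational Distinguishability, Learnability, Membership Queries, Natural Proofs, Threshold Circuits

## 1 Basic Notions and Motivation

### 1.1 Distinguishing Algorithms, Learning Algorithms and Projections

We write $B_n$ for the set of Boolean functions of $n$ variables. Target functions have $n\ge2$ variables, $\log$ has base 2, and $[P]\in\{0,1\}$ is the truth value of $P$. Randomized algorithms may make uniform choices from finite sets.

A **distinguishing algorithm** for $C\subseteq B_k$ is a randomized algorithm $D$ which asks membership queries, possibly adaptively, to a function $\varphi\in B_k$ and then accepts or rejects. Its **false alarm probability** $\alpha$ is its acceptance probability for a uniformly random $\varphi$. Its **completeness** $\beta$ is its least acceptance probability for $\varphi\in C$. Following [14], we call $\varepsilon=\beta-\alpha>0$ the **worst case advantage**. If $D$ runs in time $t$, then $t/\varepsilon$ is its **worst case ratio**. An algorithm which receives only random labelled examples is **passive**, and one which asks queries is **active**.

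Let $\mu$ be a product distribution on $\{0,1\}^n$. A **learning algorithm** may draw points from $\mu$ and query the target $f$. It outputs a Boolean circuit $h$, whose error is $\operatorname{err}(h)=\Pr_{x\sim\mu}[h(x)\ne f(x)]$. If, for every target in a class, the error is at most $1/2-\gamma$ with probability at least $p$, then the running time divided by $\gamma p$ is the **learning ratio**. Inner products and norms of functions refer to $\mu$.

A **projection** of $f\in B_n$ to $k$ variables is a function $f(\sigma_1(y),\ldots,\sigma_n(y))$, where each $\sigma_i$ is a constant or one of the literals $y_j,\neg y_j$, $1\le j\le k$. Let $\operatorname{Proj}_k(C)$ be the set of all such projections of members of $C$. A computational model is **projection closed** if taking a projection increases the size at most polynomially. Circuits over any set of gates and with any prescribed arrangement of layers have this property, as long as literals and constants may be used repeatedly as inputs.

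A folklore example shows what can be hoped for. Let $C$ consist of the $\mathbf F_2$-polynomials of degree less than $k$ in $n$ variables. The $2^k$ values of any projection to $k$ variables sum to zero, which gives a distinguishing ratio of $2^{O(k)}$. Now take a random target in $C$ and ask $Q$ queries. The value at $x$ remains unbiased unless evaluation at $x$ lies in the span of the queried evaluations. The $N=\sum_{i<k}\binom ni$ evaluations on a Hamming ball of radius $k-1$ are linearly independent. Averaging over all balls shows that at most a fraction $Q/N$ of the values is determined. For $k=\lceil\log n\rceil$, distinguishing is therefore polynomial while learning is not.

### 1.2 Grid Tests

We treat passive and active distinguishers as instances of one notion. Fix $k\ge1$ and $M\ge2$. The $q=M^k$ elements of $V=\{1,\ldots,M\}^k$ are called **cells**. We also number them $1,\ldots,q$, and inequalities involving cells refer to this numbering.

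A **random frame** $\omega=(c,z^1,\ldots,z^M)$ consists of a uniformly random colouring $c:\{1,\ldots,n\}\to\{1,\ldots,k\}$ and points $z^1,\ldots,z^M\sim\mu$, all independent. It assigns to each cell $u$ the point $\omega(u)$ with

$$\omega(u)_i=z_i^{\,u_{c(i)}},\qquad 1\le i\le n.$$

Each $\omega(u)$ has distribution $\mu$. For $k=1$ these are $M$ independent points. For $M=2$, the map $u\mapsto f(\omega(u))$ is a projection of $f$ to $k$ variables.

A **$k$-dimensional grid test** is a randomized algorithm $A$ which reads a frame and a table $Y\in\{0,1\}^V$ and outputs a bit. For $g:\{0,1\}^n\to[0,1]$, draw a random frame and then independent bits $Y_u$ with $\Pr[Y_u=1]=g(\omega(u))$. The bits are independent even if some of the points coincide. We define

$$\Phi(g)=\Pr[A(\omega,Y)=1],\qquad U(g)=\mathbf E_{x\sim\mu}\min\{g(x),1-g(x)\}.$$

We call $U(g)$ the **uncertainty** of $g$. It is $0$ for Boolean functions and $1/2$ for the constant $1/2$.

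### 1.3 Motivation, Earlier Work and Structure of the Paper

*Krause* and *Lucks* [14, Theorem 7] convert a passive distinguisher of worst case ratio $r$ into a passive learner of ratio $r^{O(1)}$. The distinguishers they construct for particular models are active, so their theorem does not apply to these. They ask whether all cryptographically weak models can be learned.

The passive implication rests on the hybrid argument of *Yao* [22]. Versions of it are due to *Blum, Furst, Kearns* and *Lipton* [1], *Vadhan* [21], and *Kothari* and *Livni* [13]. In the active case, the central result is that of *Carmosino, Impagliazzo, Kabanets* and *Kolokolova* [3], who derive learners of small error from natural proofs; see also [16] and the recent survey [9]. They apply the distinguisher to a Nisan–Wigderson generator built from the target. The model must be able to compute this generator, and their theorem is stated for classes containing $AC^0[p]$. It does not reach $AC^0$, or threshold circuits of depth two. For some weak models, *Karchmer* [12] turns communication lower bounds into learners with nontrivial savings over time $2^n$.

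The closest technique is the Cartesian grid of *Gheorghiu* [8], which learns DNFs and $AC^0$ circuits. There, predictions for one block of variables serve as labels for the next, and the losses in correlation add up. We also pass predictions from stage to stage with additive losses. The method of [8] needs explicit families of test functions which describe random restrictions of the concept. We have only a black box distinguisher, whose acceptance probability is nonlinear in the target. We therefore use overlapping random restrictions and train all stages against one another simultaneously. Correcting a simulator by the tests which distinguish it from the truth is an idea from [20] and [5], and our potential function calculation is that of online gradient descent [23].

In Section 2 we convert grid tests into learners (Theorem 1). Dimension one gives back [14, Theorem 7]. Higher dimensions give our main result, that active distinguishing of projections implies weak learning (Theorem 2). They also show that compression implies learning with small error (Theorem 3). Section 3 treats two models of threshold circuits with unbounded weights (Theorems 4 and 5). Section 4 states the matching lower bound (Theorem 6) and some open problems. The proof of the lower bound and the probability estimates we use are in the Appendix.

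## 2 Active Distinguishing versus Learning

Throughout this section $\mu$ is an arbitrary product distribution, and the learner is given the numerical parameters of the test. The first theorem says that $f$ can be predicted whenever some test prefers $f$ to all functions of large uncertainty.

**Theorem 1.** *Let $A$ be a $k$-dimensional grid test with $q$ cells and running time $t$. Suppose that a real number $a$ and an integer $b$, $1\le b\le q$, satisfy*

$$\Phi(g)\le a-b\,U(g)\qquad\text{for all }g:\{0,1\}^n\to[0,1].\tag{1}$$

*Let $d\le\lceil k\ln n\rceil$ be the least positive integer with $(1-1/k)^d\le1/n$, and let $0<\gamma\le1/2$. There is a learning algorithm which, for every $f\in B_n$, outputs with probability at least $2/3$ a circuit $h$ with*

$$\operatorname{err}(h)\le\frac{a-\Phi(f)}{b}+\gamma .$$

*It runs in time $(nt)^{O(1)}(qd/\gamma)^{O(d)}$ and its queries are nonadaptive. For $k=1$ it is passive.*

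*Proof.* We construct a chain of functions $f=g_0,g_1,\ldots,g_d$ in which each member consults its neighbours only at points where some variables have been overwritten by constants. After $d$ such steps almost no variable survives, so $g_d$ depends on only a small table of values of $f$. The hypothesis will be the rounding of $g_d$.

Let $\eta$ be the largest power of $1/2$ with $\eta\le\gamma/(12qd)$, and let $T=\eta^{-2}$. All functions in the chain take values in $\{0,\eta,2\eta,\ldots,1\}$.

**Step 1: Comparing two functions.** A *seed* $\xi$ consists of the following independent objects: a random frame $\omega$, a uniformly random cell $v$, uniformly random numbers $\theta_u\in\{0,\eta,\ldots,1-\eta\}$ for $u\in V$, and the random choices of $A$.

For $x\in\{0,1\}^n$, let $\omega^x$ be the frame obtained from $\omega$ by replacing, for each $i$, the bit $z_i^{\,v_{c(i)}}$ by $x_i$. Then $\omega^x(v)=x$. For $u\neq v$ put $\pi_u(x)=\omega^x(u)$, so that

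$$\pi_u(x)_i=\begin{cases}x_i&\text{if }u_{c(i)}=v_{c(i)},\\ z_i^{\,u_{c(i)}}&\text{otherwise.}\end{cases}\tag{2}$$

Given $g$ and $g'$, define tables $Y^0(x)$ and $Y^1(x)$ as follows. In a cell $u<v$ both contain $[\theta_u<g(\pi_u(x))]$. In a cell $u>v$ both contain $[\theta_u<g'(\pi_u(x))]$. In the cell $v$ they contain $0$ and $1$, respectively. Let

$$w_\xi[g,g'](x)=A(\omega^x,Y^1(x))-A(\omega^x,Y^0(x))\in\{-1,0,1\}.$$

We claim that

$$\mathbf E_\xi\,\langle g-g',\,w_\xi[g,g']\rangle=\frac{\Phi(g)-\Phi(g')}{q}.\tag{3}$$

Let $H_v$ be the acceptance probability of $A$ when the cells $u\le v$ are filled according to $g$ and the others according to $g'$. Thus $H_q=\Phi(g)$ and $H_0=\Phi(g')$. Fix $v$ and draw $x\sim\mu$. Since $\mu$ is a product distribution, $\omega^x$ is again distributed as a random frame. Hence

$$H_v=\mathbf E\big[g(x)A(\omega^x,Y^1(x))+(1-g(x))A(\omega^x,Y^0(x))\big].$$

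Replacing the factors $g(x)$ and $1-g(x)$ by $g'(x)$ and $1-g'(x)$ gives $H_{v-1}$. Subtracting and averaging over $v$ proves (3).

**Step 2: The chain.** Draw independent seeds $\xi_1,\ldots,\xi_T$. Write $v_s$ and $\pi_{s,u}$ for the cell and the maps belonging to $\xi_s$. We define functions $g_j^s$ on the whole cube and postpone their computation to Step 4.

Put $g_0^s=f$ for all $s$, and $g_j^0=1/2$ for $1\le j\le d$. Let $h^s=[g_d^s\ge1/2]$. In round $s=1,\ldots,T$ set

$$w_j=w_{\xi_s}[g_{j-1}^{s-1},g_j^{s-1}]\quad(1\le j\le d),\qquad w_{d+1}=[v_s\le b]\,(2h^{s-1}-1),$$

and

$$g_j^s=\operatorname{clip}\big(g_j^{s-1}+\eta\,(w_j-w_{j+1})\big)\qquad(1\le j\le d).\tag{4}$$

Here clip maps each value to the nearest point of $[0,1]$.

**Step 3: The error.** Consider the potential $\Psi_s=\sum_{j=1}^d\|f-g_j^s\|^2$, which starts at $\Psi_0=d/4$. Fix the seeds before round $s$, and abbreviate $g_j=g_j^{s-1}$ and $h=h^{s-1}$. Clipping does not increase the distance to $f$, and $|w_j-w_{j+1}|\le2$. Therefore

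$$\Psi_s\le\Psi_{s-1}-2\eta\,\Gamma+4d\eta^2,\qquad\text{where }\ \Gamma=\sum_{j=1}^d\langle f-g_j,\,w_j-w_{j+1}\rangle.\tag{5}$$

As $g_0=f$, collecting the terms which contain the same $w_j$ yields

$$\Gamma=\sum_{j=1}^d\langle g_{j-1}-g_j,\,w_j\rangle-\langle f-g_d,\,w_{d+1}\rangle.$$

By (3), the expectation of the sum telescopes to $(\Phi(f)-\Phi(g_d))/q$. For the last term, note that

$$\operatorname{err}(h)=\mathbf E[h+f(1-2h)]\quad\text{and}\quad U(g_d)=\mathbf E[h+g_d(1-2h)].$$

Thus $\langle f-g_d,1-2h\rangle=\operatorname{err}(h)-U(g_d)$. Using $\Pr[v_s\le b]=b/q$ and then (1), we obtain

$$q\,\mathbf E_{\xi_s}\Gamma=\Phi(f)-\Phi(g_d)+b\big(\operatorname{err}(h)-U(g_d)\big)\ \ge\ \Phi(f)-a+b\operatorname{err}(h).$$

Insert this into (5), take expectations and sum over all rounds. Since $\Psi_T\ge0$,

$$\frac1T\sum_{s=0}^{T-1}\mathbf E\operatorname{err}(h^s)\le\frac{a-\Phi(f)}b+\frac qb\Big(\frac d{8\eta T}+2d\eta\Big)\le\frac{a-\Phi(f)}b+\frac\gamma4 .\tag{6}$$

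**Step 4: Computing the hypothesis.** A *word* of length $r\ge0$ is a composition

$$\pi=\pi_{s_r,u_r}\circ\cdots\circ\pi_{s_1,u_1},\qquad T\ge s_1>\cdots>s_r\ge1,\quad u_i\ne v_{s_i}.$$

There are at most $(Tq)^r$ words of length $r$. Let $Z$ be the union of the images of all words of length $d$, and let $W\ge|Z|$ be the sum of the sizes of these images. The image of a longer word also lies in $Z$, because its $d$ outermost maps form a word.

We first bound $W$. Condition on $v_1,\ldots,v_T$ and fix the indices of a word of length $d$. By (2), each of its maps either copies coordinate $i$ or overwrites it by a constant. It copies with probability at most $1-1/k$, since its cell differs from the cell $v_s$ of its round. The colours are independent for different coordinates and different rounds. So the coordinates survive all $d$ maps independently, each with probability at most $1/n$. If $X$ coordinates survive, the image has size $2^X$, and $\mathbf E\,2^X\le(1+1/n)^n<3$. Consequently,

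$$\mathbf E\,W\le3(Tq)^d.\tag{7}$$

Now evaluate $g_d^s(x)$ recursively by (4), storing every value once it has been computed. Write $(j,s',y)$ for a request for $g_j^{s'}(y)$. If $j\ge1$ and $s'=0$, the answer is $1/2$. If $j,s'\ge1$, the request generates only $(j,s'-1,y)$ and requests $(j',s'-1,\pi_{s',u}(y))$ with $|j'-j|\le1$ and $u\ne v_{s'}$. By induction along the recursion, every request $(j,s',y)$ has the following property:

> $y=\pi(x)$ for a word $\pi$ of length at least $d-j$, all of whose rounds are later than $s'$.

In particular, every request with $j=0$ has $y\in Z$. So the values of $f$ on $Z$ suffice to evaluate $h^s$ at **every** input $x$. Moreover, each requested point either lies in $Z$ or is the image of $x$ under a word of length less than $d$. Hence there are at most

$$(d+1)(T+1)\big(W+d(Tq)^d\big)$$

distinct requests. Each needs at most four runs of $A$ and polynomial bookkeeping.

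**Step 5: The algorithm.** Draw the seeds and compute $W$ by counting the surviving coordinates of each word of length $d$. If $W>12(Tq)^d/\gamma$, output the constant $0$. By (7), this happens with probability at most $\gamma/4$. Otherwise query $f$ on $Z$, choose $s\in\{0,\ldots,T-1\}$ uniformly, and output a circuit which evaluates $h^s$ as in Step 4, with the seeds and the answers built in.

By (6), the expected error is at most $(a-\Phi(f))/b+\gamma/2$. The selection procedure of Subsection 5.1, with $\lambda=\gamma/4$, gives the stated guarantee. The time bound follows from $T\le(24qd/\gamma)^2$. No query depends on an answer. For $k=1$ we have $d=1$, and $Z$ consists of the sampled points $z^u$, $u\ne v_s$, of the frames. In this case labelled random examples suffice. □

Theorem 1 contains [14, Theorem 7]. Given a passive distinguisher which uses $M\ge2$ examples, take $k=1$. Let $A$ run it on the pairs $(z^u,Y_u)$, giving a repeated point the label of its first occurrence. Then $\Phi(1/2)=\alpha$. Coupling the tables cell by cell gives $\Phi(g)\le\alpha+M(1/2-U(g))$. With $\gamma=\varepsilon/(2M)$ we obtain a passive learner of error $1/2-\varepsilon/(2M)$ whose time is polynomial in $n$ and the distinguishing ratio.

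We now allow membership queries.

**Theorem 2.** *Let $C\subseteq B_n$. Suppose that $\operatorname{Proj}_k(C)$ has a distinguishing algorithm $D$ with running time $t$, at most $l$ adaptive queries, and worst case advantage at least $\varepsilon$. Then, under every product distribution, $C$ can be learned from nonadaptive queries with error at most $1/2-\varepsilon/(2l)$ and success probability $2/3$ in time*

$$t^{O(1)}\Big(\frac{2^k\log n}{\varepsilon}\Big)^{O(k\log n)}.$$

*In particular, if $k\ge\log\log n$ and $D$ has worst case ratio $2^{O(k)}$, the learning ratio is $n^{O(k^2)}$.*

*Proof.* We may assume that $D$ never repeats a query, so that $l\le2^k$. Take $M=2$, and let $A$ ignore the frame and run $D$ on the table. For $f\in C$ the table is always a projection of $f$. Hence $\Phi(f)\ge\alpha+\varepsilon$. We claim that, for all $g$,

$$\Phi(g)\le\alpha+l\,\big(1/2-U(g)\big).\tag{8}$$

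Draw a frame $\omega$ and independent uniform numbers $\theta_u\in[0,1]$. Put $Y_u=[\theta_u<g(\omega(u))]$ and $Y'_u=[\theta_u<1/2]$, and run $D$ on $Y'$. This run accepts with probability $\alpha$. When it asks for a new cell $u$, its history is independent of $\omega$ and has revealed nothing about $\theta_u$. Given the history, we therefore have $Y_u\neq Y'_u$ with probability $\mathbf E_x|g(x)-1/2|=1/2-U(g)$. If the tables agree in all queried cells, the run on $Y$ with the same random choices is identical. A union bound proves (8).

Apply Theorem 1 with $a=\alpha+l/2$, $b=l$ and $\gamma=\varepsilon/(2l)$. □

Observe that $D$ need not accept tables which are merely close to a projection. Nothing is assumed about its behaviour outside $\operatorname{Proj}_k(C)$ except for the value of $\alpha$. If $\alpha$ is very small, the same algorithm becomes accurate.

**Theorem 3.** *Let $C\subseteq B_n$, $0\le\delta\le1$ and $0<\gamma\le1/2$. Suppose that $\operatorname{Proj}_k(C)$ has a distinguishing algorithm with running time $t$, completeness $\beta$, and false alarm probability*

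$$\alpha\le2^{-(1-\delta)2^k}.$$

*Then, under every product distribution, $C$ can be learned from nonadaptive queries with error at most $\delta+(1-\beta)+\gamma$ and success probability $2/3$ in time $t^{O(1)}(2^k\gamma^{-1}\log n)^{O(k\log n)}$.*

*Proof.* Use the same grid test, with $q=2^k$. Fix $g$ and a frame $\omega$. Let $U_u=\min\{g(\omega(u)),1-g(\omega(u))\}$, and let $\bar U\le1/2$ be the average of these numbers. Any particular table has probability at most $\prod_u(1-U_u)\le e^{-q\bar U}$. The acceptance probabilities of all tables sum to $2^q\alpha\le e^{\delta q}$. Given $\omega$, the test thus accepts with probability at most

$$\min\{1,e^{-q(\bar U-\delta)}\}\le1+\delta-\bar U.$$

The inequality is clear for $\bar U\le\delta$. Otherwise it follows from $q\ge2$ and $e^{-2x}\le1-x$ for $0\le x\le1/2$. Averaging over $\omega$ gives (1) with $a=1+\delta$ and $b=1$. Since $\Phi(f)\ge\beta$ for $f\in C$, Theorem 1 applies. □

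Suppose, for instance, that the truth tables in $\operatorname{Proj}_k(C)$ can be compressed to at most $\delta2^k-1$ bits, and recovered, by deterministic algorithms running in time $t$. Accept a table if compressing it to this length and recovering it succeeds. This test has $\beta=1$ and accepts at most $2^{\delta2^k}$ tables. So truth table compression, as studied in [4], implies learning for projection closed models.

For whole models, Theorem 2 reads as follows.

**Corollary 1.** *Let $\mathcal M$ be projection closed and let $c\ge1$ be a constant. Let $D(k,m)$ be a distinguishing algorithm for the $k$-ary functions of $\mathcal M$-size at most $m$.*

*(i) If $D$ has worst case ratio at most $2^{k^c}$ whenever $k\ge(\log m)^c$, then functions of polynomial $\mathcal M$-size are learnable with quasipolynomial ratio.*

*(ii) If, for each polynomial $m(k)$, this ratio is achieved for all large $k$, then functions of polynomial $\mathcal M$-size are learnable with ratio $2^{O(n^\zeta)}$ for every constant $\zeta>0$.*

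*Proof.* All projections of the target to at most $n$ variables have size at most some $m=n^{O(1)}$. For (i), apply Theorem 2 with $k=\lceil(\log m)^c\rceil$. For (ii), assume $\zeta<1$ and take $k=\lceil n^{\zeta/(c+2)}\rceil$. Then $m=k^{O(1)}$, and Theorem 2 gives ratio $2^{O(k^{c+1}\log n)}\le2^{O(n^\zeta)}$. □

The hypothesis of (ii) holds in particular for distinguishers whose worst case ratio is quasipolynomially bounded in the sense of [14].

## 3 Learnability of Particular Models

We consider two kinds of circuits whose output gate is a threshold gate with arbitrary weights. No bound below depends on these weights.

The first kind includes the threshold-$\mathrm{MOD}_p$ circuits singled out in the final discussion of [14]. The rank argument for such circuits is taken from [7].

**Theorem 4.** *Let $m\ge2$. Weighted thresholds of at most $m$ symmetric gates, each reading at most $m$ literals, can be learned from queries under the uniform distribution with error $1/2-\Omega(m^{-8})$ in time $(m\log n)^{O(\log n)}$.*

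*Proof.* Take $k=M=2$, and let $A$ accept if the four cells have even parity. Fix a colouring, and write the target as a $P\times Q$ matrix $F$ with entries $\pm1$. Its rows and columns are the assignments to the two colour classes. The matrix of a single symmetric gate has at most $m+1$ distinct rows. After a small shift of the threshold, $F$ is therefore the sign pattern of a real matrix without zero entries and of rank at most $R=m(m+1)+1$.

*Forster's* theorem [6] states that such a sign pattern has spectral norm at least $\sqrt{PQ}/R$. The four cells are the entries of $F$ in two independent random rows and two independent random columns. Their expected product is

$$\frac{\operatorname{tr}\big((FF^{\mathsf T})^2\big)}{(PQ)^2}\ge R^{-4}.$$

Hence $\Phi(f)\ge1/2+R^{-4}/2$. Inequality (8) holds with $\alpha=1/2$ and $l=4$. Theorem 1 with $\gamma=R^{-4}/16$ gives error at most $1/2-R^{-4}/16$. □

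The second kind is the model for which [14, Theorem 5] provides a distinguisher. For bounded top weights, learners were given by *Jackson, Klivans* and *Servedio* [11] and recently in [8]. Their cost depends on the total weight. For arbitrary weights, *Gopalan* and *Servedio* [10] obtain quasipolynomial time at constant error under the Gotsman–Linial conjecture, whose asymptotic form is proved in the preprint [17]. Their learner needs no queries, but the exponent of its running time is polynomial in the reciprocal of the error. With queries we make this dependence polylogarithmic.

**Theorem 5.** *Fix $\Delta\ge1$, and let $m\ge n$ and $0<\delta<1/2$. Weighted thresholds of at most $m$ layered AND/OR circuits over literals, each of depth $\Delta$ and size at most $m$, can be learned from queries with error $\delta$, under every product distribution, in time*

$$n^{O(\log^{2\Delta}(m/\delta))}.$$

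*Proof.* We use the following consequence of the Switching Lemma [15, Lemma 2]. Leave each variable free with probability $p=10^{-\Delta}r^{1-\Delta}$, and otherwise give it a uniformly random value. Then the function computed by a circuit of depth $\Delta$ and size $m$ restricts to one of real degree greater than $r$ with probability at most $m2^{-r}$.

Put $\zeta=\delta/5$, $r=\lceil\log(4m^2/\zeta)\rceil$ and $k=20r/p=20(10r)^\Delta$. Call a Boolean function *simple* if it is the sign of a real polynomial of degree at most $r$ which has no zero on the cube. The distinguisher accepts $\varphi\in B_k$ if there is a set $S$ of at least $10r$ variables such that all but a fraction $\zeta$ of the assignments to the other variables leave a simple subfunction. By trying all $S$ and using linear programming, it runs in time $2^{O(k)}$.

Let $\varphi$ be a projection of the target. It has a circuit of the same form. Under the above random restriction, all inputs of the threshold gate have degree at most $r$, except with probability $m^22^{-r}\le\zeta/4$. When they do, the subfunction is simple. By Markov's inequality, the set $S$ of free variables has more than a fraction $\zeta$ of bad assignments with probability at most $1/4$. Since $\mathbf E|S|=20r$, Chebyshev's inequality gives $\Pr[|S|<10r]\le1/5$. So a suitable $S$ exists, and $\beta=1$.

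It remains to count the accepted tables. A simple function $\psi=\operatorname{sign}(P)$ is determined by its Fourier coefficients of degree at most $r$ (see [2]). Indeed, a $\pm1$-valued $\psi'$ with the same coefficients satisfies $\sum_yP(y)\psi'(y)=\sum_y|P(y)|$, and hence equals $\psi$. On $N\ge10r$ variables there are at most $2^{N/2}$ such coefficients, since the binary entropy of $1/10$ is below $1/2$. Each takes at most $2^{N+1}$ values. The number of bits needed to describe a simple function is thus at most

$$(N+1)2^{N/2}\le2^{9N/10}\le\zeta2^N.$$

An accepted table is described by the set $S$ ($k$ bits), the positions of the bad assignments ($2^{k-|S|}$ bits), the bad subfunctions in full, and the descriptions of the simple ones. Each of these four parts takes at most $\zeta2^k$ bits. Hence $\alpha\le2^{-(1-4\zeta)2^k}$. Theorem 3 with $\gamma=\zeta$ gives error $5\zeta=\delta$ in time $n^{O(k^2)}$. □

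## 4 Final Discussion: Natural Proofs, Optimality, Open Problems

A natural property in the sense of *Razborov* and *Rudich* [18] is a set of $k$-ary functions which has density $2^{-O(k)}$ and can be decided in time $2^{O(k)}$. If it avoids $\operatorname{Proj}_k(C)$, then accepting its complement is a distinguisher of worst case ratio $2^{O(k)}$. By Theorem 2, every such lower bound proof for a projection closed model yields a weak learner.

The example in Subsection 1.1 forces an exponent of order $k$ only. One might suspect that the second factor $k$ in Theorem 2 is an artifact of the recursion. It is in fact necessary.

**Theorem 6.** *For all large $n$ and all $k$ with $300\log^2n\le k\le n^{1/3}$, there is a class $C\subseteq B_n$ with the following properties. The set $\operatorname{Proj}_k(C)$ has a distinguishing algorithm with running time $2^{O(k)}$ and worst case advantage at least $1/2$. Every learning algorithm for $C$ under the uniform distribution has ratio $n^{\Omega(k^2)}$, even if it is adaptive and is charged only for its queries.*

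The proof is in Subsection 5.2. Like Theorem 2 and [14, Theorem 7], this statement concerns arbitrary concept classes. We do not know whether a smaller exponent is possible for classes with polynomial size circuits. We also have not determined the exponent for $k$ below the stated range.

Our answer to the question of [14] is confined to projection closed models. These include all the circuit models considered there. Identifying variables can increase the number of times a branching program reads a variable, so we make no claim about OBDDs or read-$k$ programs.

Finally, Theorem 4 gives only a weak learner. Can the truth tables of weighted thresholds of symmetric gates be compressed efficiently when the number of variables is polylogarithmic in the size? By Theorem 3, this would give small error in quasipolynomial time.

## 5 Appendix

### 5.1 Probability Estimates

Let $X$ be the average of $N$ independent variables with values in $[-1,1]$. *Hoeffding's* inequality states that, for $\lambda>0$,

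$$\Pr[X-\mathbf EX\ge\lambda]\le e^{-N\lambda^2/2},\tag{9}$$

and likewise for the lower tail. A centred Gaussian of variance at most $\nu$ exceeds $\lambda$ with probability at most $e^{-\lambda^2/(2\nu)}$.

Let $\xi$ be a standard Gaussian vector and $B$ a matrix with Frobenius norm $\|B\|_F\le L$. The *Hanson–Wright* inequality [19] gives an absolute constant $c_0>0$ such that

$$\Pr\big[|\xi^{\mathsf T}B\xi-\mathbf E\,\xi^{\mathsf T}B\xi|>\lambda L\big]\le2e^{-c_0\lambda}\qquad(\lambda\ge1).\tag{10}$$

Finally we describe the selection procedure. Suppose that a learner has expected error at most $e_0$, where we may assume $e_0\le1$, and let $0<\lambda<1$. By Markov's inequality, one run has error at most $e_0+\lambda$ with probability at least $\lambda/2$. Make $O(1/\lambda)$ independent runs. By (9), $O(\lambda^{-2}\log(2/\lambda))$ fresh labelled examples estimate all their errors to within $\lambda/2$ with probability at least $5/6$. For suitable constants, the hypothesis with the least estimate has error at most $e_0+2\lambda$ with probability at least $2/3$.

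### 5.2 The Optimality of the Exponent

We prove Theorem 6. Boolean functions now take the values $\pm1$, and $\mu$ is uniform.

**The class and its distinguisher.** For a real function $\varphi$ on $\{0,1\}^k$, let

$$R_j(\varphi)=\mathbf E_y[\varphi(y)\varphi(y\oplus e_j)],$$

where $y$ is uniform and $e_j$ is the $j$-th unit vector. Put $\tau=2^{-k/4}$. The distinguisher reads the whole table and accepts if $R_j(\varphi)\ge\tau$ for some $j$. For random $\varphi$, each $R_j(\varphi)$ is an average of $2^{k-1}$ independent uniform signs. By (9), $\alpha\le k\exp(-2^{k/2}/4)\le1/2$.

Let $C$ consist of those $f\in B_n$ all of whose projections to $k$ variables are accepted. Then $\beta=1$, which proves the first property.

**A random target.** Put $r=\lceil2\log n\rceil$, $J=2\lfloor k^2/200\rfloor$, and

$$K(b)=(1+b)^{-r}(1-2b/n)^J\in[0,1],\qquad0\le b\le n.$$

Let dist denote Hamming distance. We check that the matrix $K(\operatorname{dist}(x,x'))$ is positive semidefinite. For $0\le\rho\le1$, the matrix $\rho^{\operatorname{dist}(x,x')}$ is a tensor power of a positive semidefinite $2\times2$ matrix. Its integral over $\rho$ has entries $(1+\operatorname{dist}(x,x'))^{-1}$. The matrix $1-2\operatorname{dist}(x,x')/n$ is a Gram matrix. Entrywise products preserve positive semidefiniteness, which gives the assertion.

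Let $(G(x))_{x\in\{0,1\}^n}$ be a centred Gaussian vector with this covariance. Each $G(x)$ has variance 1, so $\max_x|G(x)|\le n$ with probability $1-o(1)$. In that case, choose the values $f(x)\in\{\pm1\}$ independently with means $G(x)/n$. Otherwise let $f$ be constant.

**Lemma 1.** *With probability $1-o(1)$, we have $f\in C$.*

*Proof.* There are $(2k+2)^n=e^{O(n\log n)}$ substitutions $\sigma=(\sigma_1,\ldots,\sigma_n)$. If some variable $y_j$ does not occur in $\sigma$, then $R_j(f\circ\sigma)=1$. So fix a $\sigma$ in which all variables occur. It is injective. Let $y_j$ be a variable with the least number $b$ of occurrences, so that $1\le b\le n/k$.

We have $n^r\le e^{0.01k}$, because $r\le3\log n$ and $k\ge300\log^2n$. Also $(1-2/k)^J\ge e^{-3J/k}\ge e^{-0.03k}$. Hence

$$K(b)\ge e^{-0.04k}.\tag{11}$$

Suppose that $y$ and $y'$ differ in at least $k/4$ and at most $3k/4$ positions. Then the distance $b'$ of $\sigma(y)$ and $\sigma(y')$ satisfies $3b\le b'\le n-3b$. It follows that $1+b'\ge2(1+b)$ and $|1-2b'/n|\le1-2b/n$, and so $K(b')\le2^{-r}K(b)$. By (9), (11) and $4^r\le e^{0.01k}$, the fraction of all other pairs is at most

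$$2e^{-k/8}\le e^{-0.09k}\le4^{-r}K(b)^2.$$

Let $\Sigma$ be $2^{-k}$ times the covariance matrix of $G\circ\sigma$. We have shown that

$$\|\Sigma\|_F^2=\mathbf E_{y,y'}\,K\big(\operatorname{dist}(\sigma(y),\sigma(y'))\big)^2\le2\cdot4^{-r}K(b)^2\le2K(b)^2/n^4.$$

Let $P$ be the permutation matrix of $y\mapsto y\oplus e_j$. The variable $R_j(G\circ\sigma)$ has mean $K(b)$. It is distributed as $\xi^{\mathsf T}B\xi$ with $B=\Sigma^{1/2}P\Sigma^{1/2}$, and $\|B\|_F^2=\operatorname{tr}(P\Sigma P\Sigma)\le\|\Sigma\|_F^2$. By (10) with $\lambda=n^2/3$,

$$R_j(G\circ\sigma)\ge K(b)/2\tag{12}$$

except with probability $e^{-\Omega(n^2)}$. With probability $1-o(1)$, therefore, $\max|G|\le n$ and (12) holds for every such $\sigma$, with its own $j$ and $b$.

Fix a $G$ with these properties. Since $\sigma$ is injective, $R_j(f\circ\sigma)$ is an average of $2^{k-1}$ independent signs. Its mean is $R_j(G\circ\sigma)/n^2\ge e^{-0.04k}/(2n^2)\ge2\tau$. By (9), it falls below $\tau$ with probability at most $\exp(-2^{k/2}/4)\le e^{-n^2}$. A second union bound over $\sigma$ finishes the proof. □

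Let $\mathcal E$ be the event that $\max|G|\le n$ and $f\in C$. For large $n$ we have $\Pr[\mathcal E]\ge1/2$. Put $\nu=(J/n)^{J/2}$. As $J\le n^{2/3}$, we have $2^{-n}\le\nu\le n^{-J/6}$.

**Lemma 2.** *For every fixed Boolean function $h$ and every $\gamma>0$,*

$$\Pr[\mathcal E\text{ and }\operatorname{err}(h)\le1/2-\gamma]\le2e^{-\gamma^2/(2\nu)}.$$

*Proof.* The error bound means that $\langle f,h\rangle\ge2\gamma$. So one of $\langle G/n,h\rangle$ and $\langle f-G/n,h\rangle$ is at least $\gamma$. The first is a centred Gaussian with variance at most

$$\mathbf E_{x,x'}K(\operatorname{dist}(x,x'))\le\mathbf E_{x,x'}\big(1-2\operatorname{dist}(x,x')/n\big)^J\le\frac{(J-1)!!}{n^{J/2}}\le\nu.$$

Here we bounded an even moment of an average of $n$ uniform signs by the corresponding Gaussian moment. For the second, fix $G$ with $\max|G|\le n$ and apply (9) with $N=2^n\ge1/\nu$. □

**The learning ratio.** Suppose that a learner asks at most $Q\ge1$ queries and, for every target in $C$, achieves error at most $1/2-\gamma$ with probability at least $p$. Run it on the random target $f$. Once its random choices are fixed, it has at most $2^Q$ possible outputs. Lemma 2 and a union bound give

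$$p/2\le2^{Q+1}e^{-\gamma^2/(2\nu)}.$$

Let $R=Q/(\gamma p)$. Each of $Q$, $1/\gamma$ and $1/p$ is at most $R$. Taking logarithms, we find

$$\frac1{2\nu R^2}\le\frac{\gamma^2}{2\nu}\le(Q+2)\ln2+\ln\frac1p\le4R.$$

Consequently $R\ge(8\nu)^{-1/3}\ge\tfrac12n^{J/18}=n^{\Omega(k^2)}$, which proves Theorem 6. □
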